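\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\Amin}{\operatorname{Acc}^{\min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{{\mathsf T}}

\title{Extreme misclassification: the worst case of the nearest-neighbor rule with a few training examples from each class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent With one labeled observation from each of two distributions, the one-nearest-neighbor rule can be less accurate than a coin. Bleakley and Ramdas gave examples with accuracy $0.492$ on the line and $0.448$ in $\R^3$. We determine how far such examples can be pushed. For every fixed number $K$ of equally likely classes in $\R^d$, and every fixed number $n$ of training examples per class, we find the smallest possible expected accuracy up to a factor independent of $d$. With $m=n(K-1)$, it has order $d^{-1}$ when $m\le3$ and order $d^{-3m/(2m+1)}$ when $m\ge4$. With one example per class, the exponent is therefore $1$ for two, three or four classes, jumps to $4/3$ for five, and then increases to $3/2$. The lower bound holds for arbitrary distributions. The matching examples come from quadrics over finite fields and can be given smooth densities. We also find the worst-case order for majority votes between two classes, and show that the rule can lose to chance on two Gaussians with different covariance matrices.
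\end{abstract}

\section{Introduction}

How often can the nearest training example belong to the wrong class? Let $P_1,\dots,P_K$ be Borel probability measures on $\R^d$, with $K\ge2$. We draw $n$ labeled references from each, all independently. Independently of these, a label $L$ is chosen uniformly from $\{1,\dots,K\}$ and a target $Y$ is drawn from $P_L$. The one-nearest-neighbor (1-NN) rule returns the label of the reference closest to $Y$ in Euclidean distance. Ties are broken by a uniformly random ordering of the references. The accuracy is the probability of returning $L$, and we study
\[
\Amin_{K,n}(d)=\inf_{P_1,\dots,P_K}\Acc_{\text{1-NN}}(P_1,\dots,P_K).
\]

For fixed distributions and $n\to\infty$, the bound of Cover and Hart \cite{CH} shows that 1-NN is at least as good as chance. Bleakley and Ramdas \cite{BR} considered the opposite extreme, $K=2$ and $n=1$. They constructed rules that beat chance for every pair of distinct distributions, and showed that 1-NN is not one of them. It succeeds for Gaussians with a common covariance matrix, but their counterexamples give $\Amin_{2,1}(1)\le0.49173$ and $\Amin_{2,1}(3)\le0.4482$. They give no lower bound on the accuracy for general distributions.

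Our main result identifies the order of the worst case for every $K$ and $n$. For real $m>0$, put
\begin{equation}\label{eq:alpha}
\alpha(m)=
\begin{cases}
1,& m\le3,\\
m/3,& 3\le m\le4,\\
3m/(2m+1),& m\ge4.
\end{cases}
\end{equation}

\begin{theo}\label{theo:main}
Let $K\ge2$ and $n\ge1$, and let $m=n(K-1)$ be the number of references from wrong classes. There are constants $c,C>0$, depending only on $K$ and $n$, such that for every $d\ge1$,
\[
c\,d^{-\alpha(m)}\le\Amin_{K,n}(d)\le C\,d^{-\alpha(m)}.
\]
The upper bound is achieved by laws with disjoint finite supports, and also by laws with smooth, everywhere positive densities.
\end{theo}

\noindent With one training example from each class, the exponents are as follows.
\[
\begin{array}{c|ccccccc}
K&2&3&4&5&6&7&K\to\infty\\\hline
\alpha(K-1)&1&1&1&4/3&15/11&18/13&3/2
\end{array}
\]
The same sequence appears for two classes and $n=1,2,3,\dots$. In high dimension, a fourth example per class thus makes the worst case worse by a factor of order $d^{1/3}$. No fixed number of classes or examples brings the accuracy down to order $d^{-3/2}$.

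Systematically worse-than-chance prediction is known as anti-learning. Kowalczyk and Chapelle \cite{KC} analyzed it on symmetric point configurations, and the orthogonal simplices of Section~\ref{sec:simplices} are of this type. They give accuracy $O(1/d)$, and we do not claim them as new. Maehara \cite{Mae} showed that two $N$-point sets in which \emph{every} cross-distance is shorter than every within-set distance need dimension of order $N$; see also \cite{FM,DKL}. That is a statement about finite configurations without exceptional pairs, and exceptions can change the picture. Karthik and Manurangsi \cite{KM} used codes to reach dimension polylogarithmic in $N$ when only a fraction $N^{-\varepsilon}$ of the cross-distances must be short.

Theorem~\ref{theo:main} is governed by an intermediate regime, in which all but a polynomially small fraction of the cross-distances are short. We know of no earlier lower bound of this kind for arbitrary distributions, and of no earlier example with accuracy $o(1/d)$ for fixed $K$ and $n$. Our proofs borrow from the theory of codes, in particular from Balla \cite{Balla} and Denniston \cite{Den}, as we indicate below.

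Section~\ref{sec:two} treats two classes and one example from each, with explicit constants. Section~\ref{sec:upper} constructs the examples for Theorem~\ref{theo:main}, and Section~\ref{sec:lower} shows that their order cannot be improved. Section~\ref{sec:ext} covers majority votes and Gaussian classes. The longer proofs are in the Appendix. Throughout, $D(x,y)=\|x-y\|^2$.

\section{Two classes and one example from each}\label{sec:two}

In the experiment of \cite{BR}, a short argument already gives the right order.

\begin{theo}\label{theo:two}
For every $d\ge2$,
\[
\frac1{2(d+1)}\le\Amin_{2,1}(d)\le\min_{1\le k<d}\frac12\left(\frac1{k+1}+\frac1{2(d-k)}\right)=\frac{3+2\sqrt2+o(1)}{4d}.
\]
The lower bound also holds for $d=1$.
\end{theo}

\begin{proof}
Let $\psi(x,y,z)$ be the probability that 1-NN predicts class $1$ for the target $y$, when $x$ and $z$ are the references of classes $1$ and $2$. For fixed $x,z$, it is a nondecreasing function of $\langle x-z,y\rangle$. Take independent $X,X'\sim P_1$ and $Z,Z'\sim P_2$. Then
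\begin{equation}\label{eq:four}
2\Acc_{\text{1-NN}}=\E\bigl[\psi(X,X',Z)+1-\psi(X,Z',Z)\bigr]\ge\PP\bigl(\langle X-Z,X'-Z'\rangle\ge0\bigr),
\end{equation}
because the bracket is nonnegative, and is at least $1$ on the event on the right.

Now draw $N$ independent copies of $X-Z$, and join two of them when their inner product is negative. At most $d+1$ vectors of $\R^d$ have pairwise negative inner products. By Tur\'an's theorem, the graph has at most $(1-\frac1{d+1})N^2/2$ edges. Taking expectations and letting $N\to\infty$ shows that the last probability in \eqref{eq:four} is at least $1/(d+1)$.

For the upper bound, let $P_1$ be uniform on the $k+1$ vertices of a regular simplex inscribed in the unit sphere of $\R^k$. Let $P_2$ be uniform on the points $\pm\sqrt{1+1/k}\,e_j$ of the orthogonal complement $\R^{d-k}$. Every squared cross-distance is $2+1/k$, while distinct points of one class are at squared distance at least $2+2/k$. So the rule is correct exactly when the target coincides with the reference from its own class.
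\end{proof}

\begin{rem}
The example of \cite{BR} in $\R^3$ pairs the unit circle with the two points $(0,0,\pm0.6)$. Replacing the circle by an inscribed regular pentagon lowers the accuracy from $0.448$ to $\frac12(\frac15+\frac12)=0.35$, since the squared side of the pentagon exceeds $1.36$.
\end{rem}

\section{Counterexamples from simplices and quadrics}\label{sec:upper}

\subsection{Orthogonal simplices}\label{sec:simplices}

Call disjoint $N$-point sets $\mathcal S_1,\dots,\mathcal S_K\subset\R^d$ an \emph{$(N,b)$-configuration} if, for some $r$,
\begin{enumerate}
\item $D(x,x')>r$ for any two distinct points of the same set, and
\item for each $y\in\mathcal S_i$ and $j\ne i$, at most $bN$ points $z\in\mathcal S_j$ have $D(y,z)>r$.
\end{enumerate}
Let $P_i$ be uniform on $\mathcal S_i$. For 1-NN to be correct, either the target must coincide with one of its own $n$ references, or all $m$ other references must be at squared distance more than $r$. Hence
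\begin{equation}\label{eq:config}
\Acc_{\text{1-NN}}\le n/N+b^m.
\end{equation}
For $d\ge K$, regular simplices inscribed in the unit spheres of $K$ orthogonal subspaces give $N=\lfloor d/K\rfloor+1$ and $b=0$, with $r=2$.

\subsection{Larger classes with a few long cross-distances}\label{sec:quadrics}

When $m$ is large, a small positive $b$ costs little in \eqref{eq:config}. It also permits many more points.

\begin{theo}\label{theo:quadric}
If $2\le h\le q$ are powers of two, there is an $(hq^3,1/h)$-configuration in dimension $(K+1)hq^2$.
\end{theo}

\noindent The proof is in Section~\ref{app:quadric} of the Appendix. All classes use the same binary code, in which most pairs of words are at exactly the minimum distance. The code splits into $hq^2$ groups of $q$ words, and words in the same group are much farther apart. Each class then receives a private regular simplex with one vertex per group, which breaks the ties in favor of the wrong classes. For $h=q$ the code is the classical two-weight code of an elliptic quadric \cite{CK}. For $h<q$ we restrict one coordinate to an additive subgroup, a device taken from Denniston's maximal arcs \cite{Den}.

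\begin{cor}\label{cor:config}
For real $m>0$ and all large $d$, there is an $(N,b)$-configuration in $\R^d$ with $1/N+b^m\le C(K,m)\,d^{-\alpha(m)}$.
\end{cor}

\begin{proof}
For $m\le3$, use the simplices. Otherwise put $p=\max\{1,(m-1)/3\}$. Let $h$ be the largest power of two with $4(K+1)h^{1+2p}\le d$, and let $q$ be the smallest power of two with $q\ge h^p$. The configuration of Theorem~\ref{theo:quadric} fits in $\R^d$ and has $N\ge h^{1+3p}\ge h^m$. Thus $1/N+b^m\le2h^{-m}$, and $m/(1+2p)=\alpha(m)$.
\end{proof}

With \eqref{eq:config}, this proves the upper bound in Theorem~\ref{theo:main}; bounded $d$ is absorbed by the constant. The failure event used in \eqref{eq:config} implies that some wrong reference is strictly closer than every correct one. This is an open condition, so the bound survives convolution of each law with $\mathcal N(0,\tau^2I)$ for small $\tau$, after doubling $C$.

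\section{A matching lower bound for arbitrary distributions}\label{sec:lower}

\subsection{Misleading families}\label{sec:misleading}

Say that $P_1,\dots,P_K$ are \emph{$(\epsilon,m)$-misleading} if the following holds for every $i$, for $P_i$-almost every $y$, and for all $r\in\R$ and $u\in(0,1]$:
\begin{equation}\label{eq:mis}
P_j\{D(y,\cdot)\ge r\}\ge u\ \text{ for all }j\ne i
\quad\Longrightarrow\quad
P_i\{D(y,\cdot)\le r\}\le\epsilon u^{-m}.
\end{equation}
In words, a ball around $y$ that misses a noticeable part of every other class contains little of the class of $y$.

\begin{theo}\label{theo:mis}
For $K\ge2$ and real $m>0$, every $(\epsilon,m)$-misleading family of $K$ laws on $\R^d$ has $\epsilon\ge c(K,m)\,d^{-\alpha(m)}$, where $c(K,m)>0$.
\end{theo}

\noindent We prove this in Sections~\ref{app:local} and~\ref{app:main}. It completes the proof of Theorem~\ref{theo:main}, as follows.

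\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:main}]
Let $a$ be the accuracy, and let $p_i(y)$ be the probability of success given $L=i$ and $Y=y$. By Markov's inequality, $T_i=\{p_i\le2Ka\}$ has $P_i(T_i)\ge1/2$. Suppose the first reference of class $i$ has $D(y,\cdot)\le r$ and all $m$ wrong references have $D(y,\cdot)\ge r$. Then some nearest reference belongs to class $i$. So, under the hypothesis of \eqref{eq:mis},
\[
p_i(y)\ge\frac1{nK}\,P_i\{D(y,\cdot)\le r\}\,u^m .
\]
Thus \eqref{eq:mis} holds on $T_i$ with $\epsilon=2nK^2a$. Since $P_j(\cdot\mid T_j)\le2P_j$ for every $j$, the conditional laws $P_j(\cdot\mid T_j)$ are $(2^{m+1}\epsilon,m)$-misleading. Theorem~\ref{theo:mis} applies to them.
\end{proof}

\subsection{Where the exponents come from}\label{sec:moments}

Both thresholds in \eqref{eq:alpha} reflect the fact that inner products within one class cannot have too light an upper tail.

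\begin{lem}\label{lem:moments}
Let $\nu$ be a probability measure on the unit ball of $\R^d$, and let $s^2=\iint\langle y,x\rangle^2\,d\nu\,d\nu$. Suppose that, almost everywhere,
\[
\langle y,x\rangle\le F(y,x)+G(y,x),\qquad F\ge0,\qquad 0\le G\le2,\qquad \int G(y,x)\,d\nu(x)\le\kappa .
\]
Then, with norms taken in $L^p(\nu\times\nu)$ and an absolute constant $C$,
\[
\text{\rm(a)}\quad s^{4/3}\le C\bigl(\|F\|_2+\kappa^{2/3}\bigr),
\qquad\qquad
\text{\rm(b)}\quad s^4\le C\bigl(\|F\|_3+\kappa\bigr)\bigl(\|F\|_3^3+\kappa\bigr).
\]
\end{lem}

\noindent The proof is in Section~\ref{app:moments}. Part (a) adapts Balla's argument for spherical codes \cite{Balla}, which uses the trace of the cube of a nonnegative matrix. Part (b) uses the positivity of odd moments of inner products, as in classical bounds for codes \cite{Sid,DGS}.

Here is an informal outline of how the lemma is used. Suppose that all classes are centered and lie on the unit sphere, and that all inner products have standard deviation of order $\sigma\ge d^{-1/2}$. By Cantelli's inequality, a cross inner product is below $C\sigma\sqrt u$ with probability at least $u$, for small $u$. By \eqref{eq:mis}, a within-class inner product then exceeds $C\sigma\sqrt u$ with probability at most $\epsilon u^{-m}$. So the lemma applies with $F$ of size $\sigma\epsilon^{1/(2m)}$ and $\kappa$ of size $\epsilon$. Part (a) gives the exponent $m/3$ for $m\ge3$, and part (b) gives $3m/(2m+1)$.

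In general the classes have different centers and spreads, the norms vary within a class, and the nearest wrong class depends on the target. Most of the work in the Appendix goes into finding one class, and a large part of it, on which the outline is valid.

\section{Extensions}\label{sec:ext}

\subsection{Majority votes}\label{sec:votes}

For 1-NN, only integer values of $m$ occur. Votes among several neighbors lead to fractional values, including those in the middle range of \eqref{eq:alpha}.

\begin{theo}\label{theo:votes}
Take two classes with $n$ references each, and let $1\le s\le n$. The worst-case accuracy in $\R^d$ of the majority vote among the $2s-1$ nearest references has order
\[
d^{-s\alpha(m)},\qquad m=\frac{n-s+1}{s},
\]
with constants depending only on $n$.
\end{theo}

\noindent For example, three neighbors and eight references per class give order $d^{-7/3}$. See Section~\ref{app:votes} for the proof.

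\subsection{Gaussian classes with different covariance matrices}\label{sec:gauss}

It is shown in \cite{BR} that 1-NN beats chance for distinct nondegenerate Gaussians on the line, and for distinct Gaussians with a common positive-definite covariance matrix in any dimension. These results do not extend to all Gaussian pairs, although the accuracy on such pairs stays bounded away from zero.

\begin{theo}\label{theo:gauss}
Let $K=2$ and $n=1$. For any two Gaussian laws, in any dimension, 1-NN has accuracy at least $1/4$. In every sufficiently large dimension, there are two centered Gaussian laws with positive-definite covariance matrices for which its accuracy is below $0.47$.
\end{theo}

\noindent The proof is in Section~\ref{app:gauss}.

\section{Conclusion}

For fixed $K$ and $n$, the worst-case accuracy of 1-NN is a power of the dimension, and the power depends only on the number $m$ of references from wrong classes. Orthogonal simplices are extremal up to constants exactly when $m\le3$. From $m=4$ on, configurations built from quadrics take over.

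We have not determined the leading constants. For $K=2$ and $n=1$, Theorem~\ref{theo:two} places $d\cdot\Amin_{2,1}(d)$ asymptotically between $0.5$ and $1.458$. Our constants also deteriorate with $K$ and $n$, so the case where these grow with $d$ remains open.

\bigskip
\noindent\textbf{Statement on AI use.} This article was written by an AI system. Its proofs have not been refereed or machine-checked.

\appendix
\renewcommand\thesubsection{\thesection.\Roman{subsection}}
\section{Appendix}

\subsection{The quadric configuration (from Section~\ref{sec:quadrics})}\label{app:quadric}

\begin{proof}[Proof of Theorem~\ref{theo:quadric}]
Let $\chi:\FF_q\to\{\pm1\}$ be a nontrivial additive character, and write $\bar v=v^q$ for $v\in\FF_{q^2}$. The norm $v\bar v$ vanishes only at $0$ and takes each nonzero value of $\FF_q$ exactly $q+1$ times. Fix an additive subgroup $\mathcal H\subseteq\FF_q$ of order $h$. Its annihilator
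\[
\mathcal U=\{c\in\FF_q:\chi(c\mu)=1\text{ for all }\mu\in\mathcal H\}
\]
has order $q/h$, and $\sum_{c\in\mathcal U}\chi(cx)=(q/h)\one_{\{x\in\mathcal H\}}$. Put
\[
\Omega=\{(\lambda,v,\mu)\in\FF_q\times\FF_{q^2}\times\mathcal H: v\bar v=\lambda\mu\},
\qquad
\Gamma=\FF_q\times\FF_{q^2}\times(\FF_q/\mathcal U).
\]
Then $|\Gamma|=hq^3$. For $\omega=(a,w,c+\mathcal U)\in\Gamma$, define $f_\omega\in\{\pm1\}^\Omega$ by
\[
f_\omega(\lambda,v,\mu)=\chi(a\lambda+wv+\bar w\bar v+c\mu).
\]
We have $\langle f_\omega,f_{\omega'}\rangle=\Xi(\omega+\omega')$, where $\Xi(\omega)$ is the sum of the entries of $f_\omega$.

\medskip\noindent\emph{Step 1: Inner products.}
Expanding the indicator of $v\bar v=\lambda\mu$ in characters gives
\[
\Xi(\omega)=\frac1q\sum_{t\in\FF_q}
\Bigl[\sum_{v\in\FF_{q^2}}\chi(tv\bar v+wv+\bar w\bar v)\Bigr]
\Bigl[\sum_{\lambda\in\FF_q,\,\mu\in\mathcal H}\chi(t\lambda\mu+a\lambda+c\mu)\Bigr].
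\]
The term $t=0$ contributes $hq^2\one_{\{\omega=0\}}$. For $t\ne0$,
\[
tv\bar v+wv+\bar w\bar v=t(v+\bar w/t)(\bar v+w/t)+w\bar w/t,
\]
so the first bracket is $(1-(q+1))\chi(w\bar w/t)=-q\chi(w\bar w/t)$. Summing over $\lambda$ first, the second bracket is
\[
q\,\one_{\{a/t\in\mathcal H\}}\chi(ca/t)=h\sum_{c'\in c+\mathcal U}\chi(c'a/t).
\]
Since $\sum_{t\ne0}\chi(x/t)=q\one_{\{x=0\}}-1$, we obtain
\begin{equation}\label{eq:xi}
\Xi(\omega)=hq^2\one_{\{\omega=0\}}+q-hq\,z(\omega),
\qquad z(\omega)=\#\{c'\in c+\mathcal U: w\bar w=ac'\}.
\end{equation}
In particular, $z(0)=q/h$ and $|\Omega|=\Xi(0)\le hq^2$. The equation $w\bar w=ac'$ has $(q-1)q^2+q\le q^3$ solutions $(a,w,c')$. Hence $z(\omega)>0$ for at most a fraction $1/h$ of $\Gamma$.

\medskip\noindent\emph{Step 2: Breaking the ties.}
Adjoin to $\R^\Omega$ a further $K$ mutually orthogonal copies of $\R^{hq^2-1}$. In the $i$th copy, inscribe a regular simplex in the unit sphere, with its $hq^2$ vertices $e^{(i)}_{w,c}$ indexed by the pairs $(w,c+\mathcal U)$. Let
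\[
\mathcal S_i=\{f_\omega+e^{(i)}_{w,c}:\omega=(a,w,c+\mathcal U)\in\Gamma\}.
\]
These sets are disjoint, and all their points have the same norm. Let $r$ be the squared distance that corresponds to inner product $q$.

Consider the points of $\mathcal S_i$ indexed by $\omega\ne\omega'$. If their simplex vertices differ, those vertices have negative inner product, while $\Xi(\omega+\omega')\le q$. If the vertices agree, then $\omega+\omega'=(a,0,\mathcal U)$ with $a\ne0$. In that case $z(\omega+\omega')=1$, and the total inner product is $q-hq+1$. Either way, the inner product is below $q$ and the squared distance exceeds $r$.

For points of different sets the inner product is $\Xi(\omega+\omega')$. It equals $q$ whenever $z(\omega+\omega')=0$, which for fixed $\omega$ excludes at most a fraction $1/h$ of the $\omega'$.
\end{proof}

\subsection{The two moment inequalities (from Section~\ref{sec:moments})}\label{app:moments}

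\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Write $S(y,x)=\langle y,x\rangle$. We may assume $F\le1$.

(a) Let $F_0(y,x)=\max\{F(y,x),F(x,y)\}$ and $G_0(y,x)=\min\{G(y,x),G(x,y)\}$. By symmetry of $S$, we have $S\le T:=F_0+G_0$. Regard these symmetric kernels as operators on $L^2(\nu)$, and write $\|\cdot\|_{(3)}$ for the Schatten $3$-norm. The operator norm of $G_0$ is at most $\kappa$ by Schur's test, and its squared Hilbert--Schmidt norm is at most $2\kappa$. Therefore
\[
t:=\|T\|_{(3)}\le\sqrt2\,\|F\|_2+(2\kappa^2)^{1/3}.
\]
The kernel $T-S$ is nonnegative, so $\tr\bigl((T-S)^3\bigr)\ge0$. The operator $S$ is positive semidefinite, so $a:=\|S\|_{(3)}$ satisfies $a^3=\tr S^3$. Expanding the cube and applying H\"older's inequality for Schatten norms gives $a^3\le t^3+3t^2a+3ta^2$. This says $2a^3\le(a+t)^3$, so $a\le4t$. Finally, $\tr S\le1$, and Cauchy--Schwarz gives
\[
s^4=(\tr S^2)^2\le\tr S\,\tr S^3\le a^3.
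\]

(b) Under $\nu\times\nu$ we have $\E S^k=\|\int x^{\otimes k}d\nu\|^2\ge0$. For $k=1$ and $k=3$, this gives
\[
\E|S|\le2\,\E S_+\le2(\|F\|_3+\kappa),
\qquad
\E|S|^3\le2\,\E S_+^3\le8(\|F\|_3^3+4\kappa).
\]
Now use $s^4\le\E|S|\,\E|S|^3$.
\end{proof}

\subsection{Reduction to a bounded region (from Section~\ref{sec:misleading})}\label{app:local}

For a Borel set $A$ with $P_i(A)>0$, let $\E_{i,A}$ denote expectation under $P_i(\cdot\mid A)$. Let $\mu_i(A)$ be the mean of this law, and let $V_i(A)=\E_{i,A}\|x-\mu_i(A)\|^2$ be its variance.

\begin{lem}\label{lem:local}
Suppose $\R^d$ carries an $(\epsilon,m)$-misleading family of $K$ laws, with $\epsilon<2^{-m-4}$. Then it carries a $(2^{m+1}\epsilon,m)$-misleading family of at least two and at most $K$ laws, supported in one ball of diameter $1$, such that
\[
V_i(A)\ge v_0:=\frac1{128\cdot9^K}\qquad\text{whenever }P_i(A)\ge\tfrac12.
\]
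\end{lem}

\begin{proof}
Let $r_0$ be the infimum of the radii of closed balls having mass at least $1/8$ under some $P_i$. Taking $r=0$ and $u=1$ in \eqref{eq:mis} shows that every atom has mass at most $\epsilon$. Hence $r_0>0$, since otherwise shrinking balls would accumulate at an atom of mass at least $1/8$.

Choose $i$ and $o$ with $P_i(B(o,2r_0))\ge1/8$, and a point $y$ of this ball at which \eqref{eq:mis} holds. The conclusion of \eqref{eq:mis} fails for $r=16r_0^2$ and $u=1/2$. So its hypothesis fails too, and some $P_j$ gives mass at least $1/2$ to $B(o,6r_0)$. The sets
\[
I_t=\{j:P_j(B(o,6\cdot3^tr_0))\ge1/2\},\qquad t=0,1,\dots,
\]
are therefore nonempty and increasing. Pick $t\le K-1$ with $I_t=I_{t+1}$, and put $\ell=6\cdot3^tr_0$. The new family consists of the laws $P'_j=P_j(\cdot\mid B(o,\ell))$ for $j\in I_t$.

If $j\notin I_t$ and $y\in B(o,\ell)$, then $P_j\{D(y,\cdot)\ge4\ell^2\}\ge1/2$. So if $(r,u)$ satisfies the hypothesis of \eqref{eq:mis} for the new family, then $(\min\{r,4\ell^2\},u/2)$ satisfies it for the old one. Since $D\le4\ell^2$ on the ball, it follows that $P_i'\{D(y,\cdot)\le r\}\le2^{m+1}\epsilon u^{-m}$ for $i\in I_t$. If $I_t$ had only one element, the hypothesis would be vacuous, and $r=4\ell^2$, $u=1$ would give $1\le2^{m+1}\epsilon$. Thus $|I_t|\ge2$.

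A subset of $B(o,\ell)$ with new mass at least $1/2$ has old mass at least $1/4$. The ball of radius $r_0/2$ around its mean has old mass below $1/8$, so its variance is at least $r_0^2/8$. Finally, divide all lengths by $2\ell\le4\cdot3^Kr_0$.
\end{proof}

In such a family, no large part of any class can be much less spread out than all the classes are.

\begin{lem}\label{lem:crude}
Consider an $(\epsilon,m)$-misleading family of at least two and at most $K$ laws in a ball of diameter $1$, with $0<\epsilon<1$. If $P_l(B_l)\ge1/2$ for every $l$ and $P_j(A)\ge1/2$, then
\[
V_j(A)\ge\min_lV_l(B_l)-2K\epsilon^{1/(m+1)}.
\]
\end{lem}

\begin{proof}
We use the following identity, for independent random vectors $U,U'$ with variances $V,V'$:
\begin{equation}\label{eq:var}
\E D(U,U')=V+V'+\|\E U-\E U'\|^2.
\end{equation}
Put $u=\epsilon^{1/(m+1)}$. Let $r_l(y)\in[0,1]$ be the least $r$ with $P_l\{D(y,\cdot)>r\}\le u$, and let $r(y)=\min_{l\ne j}r_l(y)$. Applying \eqref{eq:mis} with $r\uparrow r(y)$ gives $P_j\{D(y,\cdot)<r(y)\}\le\epsilon u^{-m}=u$ for $P_j$-almost every $y$.

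Partition $A$ according to the least index $l$ attaining $r(y)$. For a part $R$ of positive mass with index $l$, identity \eqref{eq:var} and the bounds $0\le D\le1$ give
\[
2V_j(R)\ge\E_{j,R}\,r-\frac u{P_j(R)},
\qquad
V_j(R)+V_l(B_l)\le\E_{j,R}\,r+2u.
\]
Thus $V_j(R)\ge V_l(B_l)-2u-u/P_j(R)$. Average over the at most $K-1$ parts with weights $P_j(R)/P_j(A)$. The average of the $V_j(R)$ is at most $V_j(A)$, and the claim follows.
\end{proof}

\subsection{The lower bound for misleading families (from Section~\ref{sec:misleading})}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{theo:mis}]
A misleading family remains misleading when $\epsilon$, $m$ or the ambient dimension is increased. So we may assume that $m\ge3$ and that $d$ is large in terms of $K$ and $m$. It then suffices to rule out an $(\epsilon,m)$-misleading family with the support and variance properties of Lemma~\ref{lem:local}, where
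\[
\epsilon=\delta\,d^{-\alpha(m)}
\]
and $\delta=\delta(K,m)\in(0,1)$ is small. Below, $c$ and $C$ denote positive constants that depend only on $K$ and $m$, and not on $\delta$. Set
\[
\beta=\epsilon^{1/(2m)},\qquad\gamma=\frac1{4m^2},\qquad u_0=d^{-\gamma},\qquad t_0=u_0^m=d^{-1/(4m)}.
\]
Since $\epsilon\le1/d$, for large $d$ we have
\begin{equation}\label{eq:t0}
\beta+2K\epsilon^{1/(m+1)}\le t_0.
\end{equation}

\medskip\noindent\emph{Step 1: A stable scale for each class.}
Define
\[
M_i(A)=\int_A(x-\mu_i(A))(x-\mu_i(A))^\T\,dP_i(x).
\]
This matrix increases, in the positive semidefinite order, when $A$ is enlarged or when $\mu_i(A)$ is replaced by another center. Its Frobenius norm then increases too. If $P_i(A)\ge1/2$, its trace lies in $[v_0/2,1]$, so
\[
\sigma_0:=\frac{v_0}{2\sqrt d}\le\|M_i(A)\|_F\le1.
\]
Put $\eta(\sigma)=\frac1{10}(1-2^{-\gamma})(\sigma_0/\sigma)^\gamma$. Start with $A$ equal to the whole ball. Whenever deleting a set of $P_i$-mass at most $\eta(\|M_i(A)\|_F)$ would more than halve $\|M_i(A)\|_F$, delete it. The norms at successive deletions decrease by a factor of at least $2$. By induction they stay above $\sigma_0$, and the total mass deleted is at most $\sum_{k\ge0}\eta(2^k\sigma_0)=1/10$.

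The process therefore stops at a set $A_i$ with $P_i(A_i)\ge9/10$. With $\sigma_i=\|M_i(A_i)\|_F$ and $\eta_i=\eta(\sigma_i)$,
\begin{equation}\label{eq:stable}
A\subseteq A_i,\quad P_i(A_i\setminus A)\le\eta_i
\quad\Longrightarrow\quad
\|M_i(A)\|_F\ge\sigma_i/2.
\end{equation}
Note that $c\,d^{-\gamma/2}\le\eta_i\le1/10$. In particular, $u_0\le\eta_i/(8K)$ for large $d$.

\medskip\noindent\emph{Step 2: A threshold for each target.}
Put
\[
\Lambda_i=\frac{32K\sigma_i}{\beta\eta_i},\qquad
\theta_i=\Lambda_i\beta^2=\frac{32K\beta\sigma_i}{\eta_i},\qquad
\pi_i(u)=\Lambda_iu+t_0\one_{\{u>u_0\}}.
\]
Since $\theta_i\ge\beta\sigma_0\ge c\,\epsilon^{1/6}\epsilon^{1/2}$, we have $\epsilon\le\theta_i$ for large $d$. For $j\ne i$, define a penalized quantile of the distance from $y$ to class $j$:
\[
g_{ij}(y)=\inf\bigl\{r+\pi_i(u):\ r\in\R,\ 0\le u\le\tfrac14,\ P_j\{D(y,\cdot)>r\}\le u\bigr\}\in[0,1].
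\]
It is measurable, because we may take $r$ rational and $u=P_j\{D(y,\cdot)>r\}$. Let
\[
g_i=\min_{j\ne i}g_{ij},\qquad H_i(y,x)=g_i(y)-D(y,x)\le1.
\]
If $0<u\le1/4$ and $r<g_i(y)-\pi_i(u)$, then $P_j\{D(y,\cdot)>r\}>u$ for all $j\ne i$. So \eqref{eq:mis} gives, for $P_i$-almost every $y$,
\begin{equation}\label{eq:tail}
P_i\{H_i(y,\cdot)>\pi_i(u)\}\le\epsilon u^{-m}\qquad(0<u\le1/4).
\end{equation}
We have $(H_i)_+\le F_i+G_i$, where
\begin{align*}
F_i&=\min\{(H_i)_+,\Lambda_iu_0\}+\min\{(H_i-t_0)_+,\Lambda_i/4\},\\
G_i&=t_0\one_{\{H_i>\Lambda_iu_0\}}+\one_{\{H_i>t_0+\Lambda_i/4\}}.
\end{align*}
By \eqref{eq:tail} with $u=t/\Lambda_i$, each summand of $F_i(y,\cdot)$ exceeds any $t>0$ with probability at most $(\theta_i/t)^m$. Also by \eqref{eq:tail}, the integral of $G_i(y,\cdot)$ is at most $t_0\epsilon u_0^{-m}+4^m\epsilon$. Consequently,
\begin{equation}\label{eq:rows}
\int F_i(y,x)^p\,dP_i(x)\le C\theta_i^p,\quad
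\int G_i(y,x)\,dP_i(x)\le C\epsilon,\quad
\int H_i(y,x)_+\,dP_i(x)\le C\theta_i.
\end{equation}
The first bound holds for $p=1,2$, and also for $p=3$ when $m\ge4$.

\medskip\noindent\emph{Step 3: A common lower bound on variances.}
Partition $A_i$ into cells according to the least $j$ with $g_{ij}=g_i$. Discard the cells of $P_i$-mass below $\eta_i/(4K)$, and let $B_i$ be the union of the retained cells. Then $P_i(A_i\setminus B_i)\le\eta_i/4$ and $P_i(B_i)\ge3/4$. Define
\[
\rho_i=\inf\{V_i(A):A\subseteq B_i,\ P_i(B_i\setminus A)\le u_0\},
\qquad
\rho=\min_i(\rho_i-\beta\sigma_i).
\]
For every $A\subseteq B_j$ with $P_j(B_j\setminus A)\le u\le1/4$,
\begin{equation}\label{eq:varbound}
V_j(A)+t_0\one_{\{u>u_0\}}\ge\rho+\beta\sigma_j.
\end{equation}
For $u\le u_0$ this follows from the definitions. For $u>u_0$ it follows from Lemma~\ref{lem:crude} and \eqref{eq:t0}, since $V_l(B_l)\ge\rho$ for all $l$ and $\sigma_j\le1$.

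\medskip\noindent\emph{Step 4: The threshold is large on average.}
Let $R$ be a subset of a retained cell of class $i$, with $P_i(R)\ge\eta_i/(8K)$. We claim that
\begin{equation}\label{eq:cell}
\E_{i,R}\,g_i\ge\rho+V_i(R).
\end{equation}
Let $j$ be the index of the cell. Fix $y\in R$, and put $a=y-\mu_i(R)$. Take any pair $(r,u)$ allowed in the definition of $g_{ij}(y)$, and let $A=\{z\in B_j:D(y,z)\le r\}$. Then $P_j(B_j\setminus A)\le u$ and $P_j(A)\ge1/2$. Averaging $D(y,\cdot)$ over $A$ gives
\[
r\ge V_j(A)+\|y-\mu_j(A)\|^2\ge V_j(A)+\|a\|^2+2\langle a,\mu_i(R)-\mu_j(A)\rangle.
\]
We next replace $\mu_j(A)$, which depends on $y$, by $\mu_j(B_j)$. By Cauchy--Schwarz,
\[
\bigl|\langle a,\mu_j(B_j)-\mu_j(A)\rangle\bigr|
=\frac1{P_j(A)}\left|\int_{B_j\setminus A}\langle a,z-\mu_j(B_j)\rangle\,dP_j(z)\right|
\le2\sqrt{u\,a^\T M_j(B_j)a}.
\]
Add $\pi_i(u)$ to the bound on $r$, and use \eqref{eq:varbound} and the inequality $\Lambda_iu-4\sqrt{ux}\ge-4x/\Lambda_i$. Taking the infimum over $(r,u)$ yields
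\[
g_i(y)\ge\rho+\beta\sigma_j+\|a\|^2+2\langle a,\mu_i(R)-\mu_j(B_j)\rangle-\frac4{\Lambda_i}a^\T M_j(B_j)a.
\]
Now average over $y\in R$. The term $\|a\|^2$ gives $V_i(R)$, and the linear term vanishes. The subtracted term has average
\[
\frac{4\tr\bigl(M_j(B_j)M_i(R)\bigr)}{\Lambda_iP_i(R)}
\le\frac{32K\sigma_i\sigma_j}{\Lambda_i\eta_i}=\beta\sigma_j.
\]
This proves \eqref{eq:cell}.

\medskip\noindent\emph{Step 5: In one class, distances stay close to the threshold.}
Fix an index $i$ attaining the minimum in the definition of $\rho$. From now on, drop it from $\sigma_i,\eta_i,\theta_i,g_i,H_i,F_i,G_i$. Choose $T\subseteq B_i$ with $P_i(B_i\setminus T)\le u_0$ and
\[
V_i(T)\le\rho_i+\beta\sigma=\rho+2\beta\sigma\le\rho+\theta.
\]
Let $\nu=P_i(\cdot\mid T)\le2P_i$. The retained cells cut $T$ into fewer than $K$ pieces $R$, each of $P_i$-mass at least $\eta/(4K)-u_0\ge\eta/(8K)$. Put
\[
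\bar g=\int g\,d\nu,\qquad W=\sum_R\nu(R)V_i(R).
\]
By \eqref{eq:cell}, $\bar g\ge\rho+W$. On the other hand, $D(y,x)\ge g(y)-H(y,x)_+$. Averaging over $R\times R$ and using \eqref{eq:var} and \eqref{eq:rows} gives
\[
2V_i(R)\ge\E_{i,R}\,g-C\theta/\nu(R),
\qquad\text{so}\qquad
2W\ge\bar g-C\theta.
\]
Eliminating $W$, we get $\bar g\ge2\rho-C\theta\ge2V_i(T)-C\theta$. In other words, $\bar H:=\iint H\,d\nu\,d\nu\ge-C\theta$. With \eqref{eq:rows}, this gives
\begin{equation}\label{eq:L1}
\iint|H|\,d\nu\,d\nu=2\iint H_+\,d\nu\,d\nu-\bar H\le C\theta.
\end{equation}

\medskip\noindent\emph{Step 6: Passing to inner products.}
Translate so that $\nu$ has mean zero. Its support then lies in the unit ball. Let $H'(y)=\int H(y,x)\,d\nu(x)$ and $H''(x)=\int H(y,x)\,d\nu(y)$. Since $H(y,x)-2\langle y,x\rangle$ is a function of $y$ plus a function of $x$,
\[
2\langle y,x\rangle=H(y,x)-H'(y)-H''(x)+\bar H.
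\]
Put $\vartheta=\theta/\eta$. By \eqref{eq:L1} and Markov's inequality, there is $T'\subseteq T$ with $P_i(T\setminus T')\le\eta/4$ on which $|H'|,|H''|\le C\vartheta$. Hence
\[
\langle y,x\rangle\le\bigl(F(y,x)+C\vartheta\bigr)+G(y,x)\qquad(x,y\in T').
\]
Moreover, $P_i(A_i\setminus T')\le\eta/4+u_0+\eta/4\le\eta$. So $\nu'=P_i(\cdot\mid T')$ satisfies $\nu'\le2P_i$, and \eqref{eq:stable} gives
\[
\iint\langle y,x\rangle^2\,d\nu'\,d\nu'=\Bigl\|\int xx^\T\,d\nu'\Bigr\|_F^2\ge\|M_i(T')\|_F^2\ge\frac{\sigma^2}4.
\]
By \eqref{eq:rows}, Lemma~\ref{lem:moments} applies to $\nu'$ with $s\ge\sigma/2$, with $\kappa=C\epsilon$, and with $F+C\vartheta$ in place of $F$. This function has $L^2$ norm at most $C\vartheta$, and also $L^3$ norm at most $C\vartheta$ when $m\ge4$.

\medskip\noindent\emph{Step 7: The contradiction.}
Let $\xi=\sigma\sqrt d\in[v_0/2,\sqrt d]$. The definitions of $\theta$ and $\eta$ give
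\[
\vartheta\le C\beta\sigma\xi^{2\gamma}.
\]
Suppose first that $3\le m<4$. Then $\beta=\delta^{1/(2m)}d^{-1/6}$ and $\epsilon\le\delta/d$. Part (a) of the lemma gives $\sigma^{4/3}\le C(\vartheta+\epsilon^{2/3})$. Multiplying by $d^{2/3}$,
\[
\xi^{4/3}\le C\bigl(\delta^{1/(2m)}\xi^{1+2\gamma}+\delta^{2/3}\bigr).
\]
Since $2\gamma<1/3$ and $\xi\ge v_0/2$, this is impossible for small $\delta$.

Suppose now that $m\ge4$. As $\epsilon\le\vartheta$, part (b) gives $\sigma^4\le C(\vartheta^4+\vartheta\epsilon)$. The ratio $\vartheta/\sigma\le Cd^{\gamma-1/(2m)}$ tends to zero, so $\sigma^4\le C\vartheta\epsilon$ for large $d$. Here $\beta\epsilon=\delta^{1+1/(2m)}d^{-3/2}$, and therefore
\[
\xi^{3-2\gamma}\le C\delta^{1+1/(2m)}.
\]
This too is impossible for small $\delta$.
\end{proof}

\subsection{Majority votes (from Section~\ref{sec:votes})}\label{app:votes}

\begin{proof}[Proof of Theorem~\ref{theo:votes}]
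Order the references by distance to the target, breaking ties at random. The vote is correct exactly when the $s$th reference of the correct class precedes the $s$th reference of the wrong class.

On an $(N,b)$-configuration, a correct vote requires that at least $s$ correct references coincide with the target, or that at least $n-s+1=sm$ wrong references be at squared distance more than $r$. The accuracy is thus at most $2^n(N^{-s}+b^{sm})\le2^n(1/N+b^m)^s$. Corollary~\ref{cor:config} gives the upper bound.

For the lower bound, fix arbitrary laws, a target $y$ of class $i$, and a number $r$. The vote is correct if $s$ specified correct references have $D(y,\cdot)\le r$, if $n-s+1$ specified wrong references have $D(y,\cdot)\ge r$, and if the tie-breaking order lists class $i$ first. Under the hypothesis of \eqref{eq:mis}, the conditional probability of success therefore satisfies
\[
p_i(y)\ge4^{-n}\bigl(P_i\{D(y,\cdot)\le r\}\,u^m\bigr)^s.
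\]
Let $a$ be the accuracy, and condition each $P_i$ on $\{p_i\le4a\}$, which has mass at least $1/2$. As in Section~\ref{sec:misleading}, the resulting family is $(Ca^{1/s},m)$-misleading. Theorem~\ref{theo:mis} finishes the proof.
\end{proof}

\subsection{Gaussian classes (from Section~\ref{sec:gauss})}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{theo:gauss}]
In \eqref{eq:four}, the vectors $W=X-Z$ and $W'=X'-Z'$ are independent and have the same Gaussian law. So $W+W'$ and $W-W'$ are independent Gaussians with equal covariance, and the second is centered. Anderson's inequality \cite{And} says that translating a centered Gaussian cannot increase the mass of a convex set symmetric about the origin. Hence $\|W+W'\|$ stochastically dominates $\|W-W'\|$, and
\[
\PP(\langle W,W'\rangle\ge0)=\PP(\|W+W'\|\ge\|W-W'\|)\ge\tfrac12.
\]
By \eqref{eq:four}, the accuracy is at least $1/4$.

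For the example, let $P_1=\mathcal N(0,(6/k)I_k)$ and $P_2=\mathcal N(0,I_2)$, placed on orthogonal subspaces of $\R^{k+2}$. Call the references $X\sim P_1$ and $Z\sim P_2$, and let $k\to\infty$. If $L=1$, then $D(Y,Z)-D(Y,X)$ converges in law to $\|Z\|^2-6$. The probability of success therefore tends to $e^{-3}$.

If $L=2$, the same difference converges in law to $\|Z\|^2-2\langle Y,Z\rangle-6$. The quadratic form $z^2-2yz$ has eigenvalues $\varphi=(1+\sqrt5)/2$ and $-1/\varphi$. With independent $\chi^2_2$ variables $E_1,E_2$, the probability of failure tends to
\[
\PP(\varphi E_1-E_2/\varphi>6)=\frac{e^{-3/\varphi}}{1+\varphi^{-2}}.
\]
The accuracy thus tends to
\[
\frac12\left(1+e^{-3}-\frac{e^{-3/\varphi}}{1+\varphi^{-2}}\right)\approx0.4682.
\]
For each fixed $k$, ties have probability zero. Adding a small multiple of the identity to both covariance matrices therefore keeps the accuracy below $0.47$ when $k$ is large.
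\end{proof}

\end{document}
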